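# A Sharp Logarithmic Limit on Closed-Loop Position Estimation by Sinusoidal Signal Injection in Interior Permanent Magnet Synchronous Motors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Vukosavić, Ortega, Stanković and Zhang estimate the rotor angle of an interior permanent magnet synchronous motor (IPMSM) from the stator current alone, with error $O(\varepsilon)$, where $\varepsilon$ is the period of an injected sinusoid. In a sensorless drive the estimate returns to the voltage and contaminates that current. We determine what this costs.

The motor is unsaturated, starts at rest and carries a bounded current. Its imposed speed is at most $\ell$, and its acceleration and the slope of the exogenous voltage are $O(\ell)$. The feedback path is an unknown linear time-invariant (LTI) system whose gain, relative to the injection amplitude, is at most $K$. For fixed $\varepsilon$, low speeds $\ell\varepsilon\le K^{-2}$ and $K\to\infty$, the least error that a causal current-only estimator can guarantee at all times is
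$$\Big(\frac{3\sqrt3}{2\pi^2}+o(1)\Big)\,\ell\,\varepsilon\log K .$$
The lower bound covers nonlinear, time-varying and adaptive estimators. A design with LTI filters and a mixer approaches it.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $v,\ i,\ \lambda$ | Stator voltage, current and flux in the $\alpha\beta$ frame |
| $\theta,\ \hat\theta$ | Electrical angle and its estimate |
| $R_s,\ \Phi,\ L_d,\ L_q$ | Resistance, magnet flux and inductances |
| $V_h,\ \omega_h,\ \varepsilon$ | Injection amplitude, frequency and period $2\pi/\omega_h$ |
| $K,\ \Lambda$ | Bound on the feedback gain, and $\Lambda=\log K$ |
| $e_1,\ e_2,\ \mathbf c(\theta)$ | Basis of $\mathbb R^2$, and $(\cos\theta,\sin\theta)^\top$ |
| $\mathcal J$ | Rotation by $\pi/2$ |
| $G[u]$ | Response of the filter $G$ to the signal $u$ |
| $\mathcal Z_w$ | Moving average over the last $w$ time units |

## 1 Introduction

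At low speed, the position of an IPMSM is usually found by injecting a high-frequency voltage and demodulating the current ripple. Jebai et al. [2] and Combes et al. [3] justified this by averaging. Yi et al. [1] obtained the accuracy $O(\varepsilon^{1/2})$ for a conventional high-pass/low-pass scheme, and $O(\varepsilon)$ for a gradient filter whose bandwidth is proportional to $\omega_h$; see also [4]. Higher-order demodulation is developed in [5], and a transfer-function model of an injection-based observer in [6]. With known voltage and persistent excitation, exponentially convergent observers exist [7].

The estimator of [1] reads only the current and is designed separately from the controller. Its analysis treats the control voltage as slow. In a sensorless drive, however, that voltage is computed from $\hat\theta$, so a fast estimator produces a fast voltage. We ask how accurate a current-only estimator can be if it must work with every LTI feedback path of a given gain. We know of no earlier lower bound for this problem.

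Three results are proved.

- For small normalized filter gain and small $\varepsilon$, a static feedback gives the linearized loop of [1] an undamped oscillation. In that range, avoiding it for all gains up to $K$ requires a time constant of order at least $\varepsilon K$.
- In the low-speed setting of Section 2, no causal current-only estimator guarantees at all times an error below $(3\sqrt3/(2\pi^2)-o(1))\,\ell\varepsilon\log K$.
- In the same setting, explicit estimators approach this bound on the nonlinear motor model.

Several ideas are borrowed. The link between attenuation and delay is Bode's [8], and Lemma 2 uses Wiener's spectral factorization. Robust stabilization offers precedents for nonlinear designs gaining nothing against unstructured uncertainty [9]. Our iteration is an energy-increment argument in the style of Szemerédi's regularity lemma. Lemma 3 follows the classical treatment of convolution powers [10].

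Section 2 states the problem and Section 3 examines the estimator of [1]. The lower bound is in Section 4 and the matching design in Section 5. Section 6 explains the constant, and Section 7 concludes.

## 2 Model and Problem Formulation

We use the unsaturated model of [1],
$$\dot\lambda=v-R_si,\qquad \lambda=L(\theta)i+\Phi\,\mathbf c(\theta), \tag{1}$$
where
$$L(\theta)=L_0I+L_1\begin{bmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{bmatrix},\qquad L_{0}=\frac{L_d+L_q}2,\quad L_1=\frac{L_d-L_q}2 .$$
Here $R_s,L_d,L_q>0$ and $L_1\ne0$. The load imposes the motion, as in the experiments of [1]. The loop is closed by
$$v=V_h\sin(\omega_ht)\,e_1+v^0+\Delta*\hat\theta,\qquad \hat\theta=\Sigma_E[i]. \tag{2}$$
The voltage $v^0$ is exogenous. The impulse response $\Delta$ is an $\mathbb R^2$-valued measure on $[0,\infty)$ with total variation $\|\Delta\|_1$.

An *estimator* $\Sigma_E$ is any deterministic causal map from continuous currents to locally bounded Borel signals that vanish for $t\le0$. It may depend on every parameter and bound, but it is not given $v^0$ or $\Delta$.

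Let $i^0=i^0_\alpha e_1$ be the sinusoidal current that the injection produces at $\theta=0$. Fix $a,b>0$ and $i_M>\max|i^0|$. A solution of (1)–(2) on an interval $(-\infty,t_f]$ is an *admissible run* if the following hold.

- **A1** For $t\le0$ we have $\theta=0$, $v^0=0$ and $i=i^0$.
- **A2** The signals $\dot\theta$ and $v^0$ are Lipschitz, with $|\dot\theta|\le\ell$, $|\ddot\theta|\le a\ell$ and $|\dot v^0|\le b\ell$. Also $|i|\le i_M$.
- **A3** $\|\Delta\|_1\le KV_h$.

**Problem Formulation.** Keeping the motor, the injection and $a,b,i_M$ fixed, determine for large $K$
$$\mathcal E(K,\ell):=\inf_{\Sigma_E}\ \sup_{\text{admissible runs}}\ \sup_t|\hat\theta(t)-\theta(t)| .$$

**R1** Proposition 1 of [1] bounds the speed, the acceleration and the slope of the control voltage by one constant. A2 follows this pattern, but it does not assume that the voltage generated by the estimator is slow.

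**R2** The criterion is uniform in time, from a known initial state, whereas [1] uses an ultimate bound. If $\Sigma_E$ commutes with a delay by $\varepsilon$, admissible runs can be delayed by any number of periods. For such estimators, discarding a fixed start-up interval changes nothing.

## 3 Closed-Loop Analysis of the Gradient Method

With $S=-\frac{V_h}{2\pi}\cos\omega_ht$, the estimator of [1] is
$$\dot{\hat y}_v=-\gamma S^2\hat y_v+\frac\gamma\varepsilon S\,G_d[i],\qquad G_d[i](t)=i(t-\varepsilon)-\mathcal Z_{2\varepsilon}[i](t),$$
$$\hat\theta=\frac12\arctan\frac{\hat y_{v2}}{\hat y_{v1}-L_0/(L_dL_q)} .$$
Define the normalized gain $g=\gamma\varepsilon V_h^2/(8\pi^3)$. The gradient filter has time constant $\varepsilon/(\pi g)$.

**Proposition 1.** *Lock the rotor at $\theta=0$, and let $v^0=0$ and $\Delta*\hat\theta=kV_h\hat\theta e_2$. There are $g_0,\varepsilon_0>0$ such that, for $0<g\le g_0$ and $0<\varepsilon\le\varepsilon_0$, some gain with*
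$$|k|<\frac{|L_q-L_d|}{L_d\,g}$$
*has the following property. The loop, linearized about its periodic orbit with $\hat\theta=0$, has a nonzero solution of period $2\varepsilon$.*

*Proof.* Put $\tau=\omega_ht$ and $i=(V_h/\omega_h)\iota$. Then
$$L(0)\iota'+\frac{R_s}{\omega_h}\iota=\sin\tau\,e_1+k\hat\theta e_2,\qquad \hat y_v'=-g\cos\tau\,\big(\cos\tau\,\hat y_v+G_d[\iota]\big).$$
On the periodic orbit, $G_d[\iota_1]=\iota_1=-\cos\tau/L_d+O(\varepsilon)$. Hence $\hat y_{v1}=1/L_d+O(\varepsilon)$, uniformly in $g\le1$.

We seek a solution of the linearized $\beta$-channel that changes sign after time $2\pi$. On such signals $G_d=-1$. With $\hat y_{v2}=g\xi$ and $q=gkL_d/(L_q-L_d)$, the equations become the $2\pi$-periodic system
$$\iota_2'=O(\varepsilon)\iota_2+q(1+O(\varepsilon))\xi,\qquad \xi'=\cos\tau\,\iota_2-g\cos^2\tau\,\xi .$$
Let $M(q)$ be its monodromy matrix. It suffices to find a zero of $\det(I+M(q))$ in $(0,1)$.

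First set $g=\varepsilon=0$. Then $M(0)=I$, and the determinant is $4$. At $q=1$ the system is $-\iota_2''+\cos\tau\,\iota_2=0$.

On antiperiodic functions, the quadratic form of $-d^2/d\tau^2+\cos\tau$ is negative at $\sin(\tau/2)$, with Rayleigh quotient $-1/4$. It is positive definite on the orthogonal complement. Indeed, on the odd part of the complement it is at least $9/4-1$. On the even part, its matrix in the cosine basis is tridiagonal, with diagonal $3/4,9/4,25/4,\dots$ and off-diagonal entries $1/2$.

Thus zero lies strictly between the first two antiperiodic eigenvalues. There the trace of the monodromy matrix is less than $-2$, by the oscillation theorem for Hill's equation [11]. So $\det(I+M(1))=2+\operatorname{tr}M(1)<0$. Both signs persist for small $g$ and $\varepsilon$. ∎

**R3** The tuning $\gamma>\gamma^\star/\varepsilon$ of [1] keeps $g$ bounded below as $\varepsilon\to0$. For fixed $g\le g_0$, raising the injection frequency therefore does not remove the oscillation. Within the range of Proposition 1, excluding it for all $|k|\le K$ requires a time constant above $\varepsilon KL_d/(\pi|L_q-L_d|)$.

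## 4 Lower Bound for All Estimators

From now on we choose units with $\omega_h=V_h=1$, so that $\varepsilon=2\pi$. All limits are taken as $K\to\infty$. Constants $C$ and the symbols $O(\cdot)$ and $o(\cdot)$ may depend on the fixed data and on fixed auxiliary choices such as $\delta$. They never depend on $K$, $\ell$, the estimator or the run.

Define
$$m(\nu)=\min\Big\{\frac1{\nu^2},\ \frac1{2(\nu-1)^2}+\frac1{2(\nu+1)^2}\Big\},\qquad \langle U\rangle=\frac1\pi\int_{\mathbb R}U(\nu)m(\nu)\,d\nu .$$
The second entry of the minimum is the derivative of $\nu/(1-\nu^2)$. It is the smaller one exactly when $|\nu|<1/\sqrt3$. Therefore
$$c_\star:=\langle1\rangle=\frac2\pi\Big(\frac{\sqrt3}2+\sqrt3\Big)=\frac{3\sqrt3}\pi<2. \tag{3}$$

**Proposition 2.** *Uniformly in $0<\ell\le K^{-2}$,*
$$\mathcal E(K,\ell)\ge(c_\star-o(1))\,\ell\Lambda .$$

The idea is that the feedback path can replay the past of $\hat\theta$ so as to hide the start of a rotor motion. The richer the spectrum of $\hat\theta$, the longer the motion stays hidden. An estimator that still keeps up must react abruptly, which enriches its spectrum further. This can happen only a bounded number of times.

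### 4.1 Delay and Masking

We use three standard facts about bounded analytic functions $G$ on a half-plane $\operatorname{Re}s>\eta$ [12].

1. Such a function defines a causal filter on signals $u$ with $e^{-\eta t}u\in L^2$.
2. The functions $\log|G|$ and $\log^+|G|$ are at most the Poisson integrals of their boundary values.
3. An even function that is bounded above and away from zero is the boundary modulus of such a $G$, real on the real axis, with $1/G$ also bounded.

**Lemma 1 (delay).** *Fix $\delta>0$, $\zeta\in C_c^\infty(0,\infty)$ and $\nu_0\in\{0,1,-1\}$. Let $z(t)=\zeta(t/\Lambda)e^{j\nu_0t}$ and $0<\eta\le1/\Lambda$. Suppose that $G$ is analytic with $|G|\le1$ on $\operatorname{Re}s>\eta$, and that*
$$|G(\eta+j\xi)|\le K^{-U(\xi)}\quad\text{a.e.},$$
*where $U$ is even and $0\le U\le2$. Then the $L^2$ norm of $G[z]$ on $t\le(\langle U\rangle-\delta)\Lambda$ is $O(\Lambda^{-p})$ for every fixed $p$, uniformly in $G$, $U$ and $\eta$.*

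*Proof.* Let $T=(\langle U\rangle-\delta)\Lambda\le4\Lambda$. By causality we may assume $T>0$. Take $p>0$ and $\kappa=2(p+1)\log\Lambda/(\delta\Lambda)$. Since $U$ is even, the Poisson inequality gives
$$\log|G(\eta+\kappa+j\nu)|\le-\frac{\kappa\Lambda}\pi\int U\,m_{\kappa,\nu}\,d\xi,\qquad m_{\kappa,\nu}(\xi)=\frac12\sum_\pm\frac1{\kappa^2+(\xi\pm\nu)^2}.$$
As $(\kappa,\nu)\to(0,\nu_0)$, the kernel converges almost everywhere to a function that is at least $m$. By dominated convergence, $\int(m-m_{\kappa,\nu})^+\to0$. So, for large $K$ and $|\nu-\nu_0|\le\Lambda^{-1/2}$,
$$|G(\eta+\kappa+j\nu)|\le e^{-\kappa\Lambda(\langle U\rangle-\delta/2)}=e^{-\kappa T}\Lambda^{-p-1}.$$

Let $Z$ be the Laplace transform of $z$. By Plancherel's theorem, the norm in question is at most $e^{(\eta+\kappa)T}$ times the $L^2$ norm of $GZ$ on the line $\operatorname{Re}s=\eta+\kappa$. The frequencies just considered contribute $O(\Lambda^{-p})$, because $\|z\|_2=O(\Lambda^{1/2})$ and $\eta T\le4$.

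For the other frequencies, integration by parts gives $|Z(s)|\le C_r\Lambda(\Lambda|\nu-\nu_0|)^{-r}$ for every $r$. Since $e^{\kappa T}$ is at most a fixed power of $\Lambda$, a large $r$ makes their contribution $O(\Lambda^{-p})$ too. ∎

Let $x$ be a real signal with $x=0$ for $t\le0$ and $|x|\le\Lambda^2$, and let $X$ be its Laplace transform. Define its *profile* by
$$U_{x,\eta}(\nu)=\Lambda^{-1}\log^+\big(K|X(\eta+j\nu)|\big).$$
The profile is even. If $\eta$ is a fixed negative power of $\Lambda$, the bound $|X|\le\Lambda^2/\eta$ gives
$$0\le U_{x,\eta}\le1+o(1). \tag{4}$$

Put $\psi(t)=\Phi+2L_1i^0_\alpha(t)$. At $\theta=0$ and $i=i^0$ we have $\partial\lambda/\partial\theta=\psi e_2$.

**Lemma 2 (masking).** *Fix $\delta>0$, $p\ge2$ and a real $\zeta\in C_c^\infty(0,\infty)$. Let $\eta=\Lambda^{-p}$, and let $t_0$ be the first multiple of $2\pi$ above $\Lambda^{p+2}$. For $x$ as above, set*
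$$T=(\langle U_{x,\eta}\rangle-\delta)^+\Lambda,\qquad \tilde y(t)=\Lambda\,\zeta\big((t-t_0)/\Lambda\big).$$
*There are real Lipschitz functions $\tilde D$ and $\tilde w$, vanishing for $t\le1$, such that*
$$\tilde D*x+\tilde w=\frac d{dt}(\psi\tilde y)\qquad\text{for }t\le t_0+T. \tag{5}$$
*Uniformly in $x$, they satisfy*
$$\|\tilde D\|_1+\|\dot{\tilde D}\|_1+\|\tilde w\|_\infty=o(K),\qquad \|\dot{\tilde w}\|_\infty=o(1).$$

*Proof.* The term $\Phi\dot{\tilde y}$ is bounded and has slope $O(1/\Lambda)$, so it can be added to $\tilde w$ at the end. The rest of the right side of (5) is $z(t-t_0)$, where
$$z=\frac d{dt}\big(2L_1i^0_\alpha(t)\,\Lambda\zeta(t/\Lambda)\big).$$
The signal $z_2=(1+d/dt)^2z$ is a finite combination of signals covered by Lemma 1, with coefficients $O(\Lambda)$.

Put $K_1=\eta K$. By the third fact above, choose $G$ with $G$ and $1/G$ bounded and
$$|G|^2=\frac1{1+K_1^2|X|^2}\qquad\text{on }\operatorname{Re}s=\eta .$$
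Then $|G|\le1$. On the line, $|G|\le K^{-U}$ with $U=(U_{x,\eta}-p\log\Lambda/\Lambda)^+$. Lemma 1, applied with $\delta/2$, shows that
$$u:=\mathbf 1_{t\le T}\,G[z_2]\quad\text{satisfies}\quad\|u\|_2=o(1).$$
If $T=0$, then $u=0$ by causality.

Let $\Gamma$ be the transform of $u$. Define real two-sided signals $w$ and $d$ as the inverse Laplace integrals, along $\operatorname{Re}s=\eta$, of
$$\frac{\overline G\,\Gamma}{(1+s)^2}\qquad\text{and}\qquad\frac{K_1^2\,\overline X\,\overline G\,\Gamma}{(1+s)^2}.$$
Then $w+d*x$ has transform $\Gamma/(G(1+s)^2)$. The filter $1/(G(1+s)^2)$ is causal and maps $G[z_2]$ to $z$. Hence
$$w+d*x=z\qquad\text{for }t\le T .$$
Since $|G|\le1$ and $K_1|XG|\le1$, the Cauchy–Schwarz inequality in the inversion integrals gives
$$|w|+|\dot w|\le o(1)\,e^{\eta t},\qquad |d|+|\dot d|\le o(1)\,K_1e^{\eta t}. \tag{6}$$

Let $\vartheta$ be the piecewise linear cutoff that equals $1$ on $[2-t_0,T]$ and $0$ outside $[1-t_0,T+1]$. Define
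$$\tilde D(t+t_0)=(\vartheta d)(t),\qquad \tilde w(t+t_0)=z(t)-\big((\vartheta d)*x\big)(t)\quad(t\le T),$$
where the restriction $t\le T$ applies only to $\tilde w$, which is kept constant afterwards. Both functions vanish at times $\le1$, and the required identity holds.

By (6), $\|\tilde D\|_1+\|\dot{\tilde D}\|_1=o(K_1/\eta)=o(K)$. For $t\le T$,
$$\tilde w(t+t_0)=w(t)+\big(((1-\vartheta)d)*x\big)(t),$$
and the convolution involves $d$ only at times $\le2-t_0$. Thus
$$|\dot{\tilde w}|\le o(1)\big(1+K\Lambda^2e^{-\eta t_0}\big)=o(1),$$
because $\eta t_0\ge\Lambda^2$. Finally, $\|\tilde w\|_\infty\le(t_0+T)\|\dot{\tilde w}\|_\infty=o(K)$. ∎

### 4.2 Proof of Proposition 2

Fix $0<\delta<1/4$. Suppose that an estimator has error at most $(c_\star-6\delta)\ell\Lambda$ on all admissible runs. We derive a contradiction for all large $K$.

**Step 1: reduction to a scalar loop.** A *scenario* is a triple $(y,w,D)$ of real functions, with $y$ smooth and $w,D$ Lipschitz. We require $y=w=0$ for $t\le0$, $D=0$ for $t\le1$, and
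$$|y|\le2\Lambda,\quad|\dot y|\le1,\quad|\ddot y|\le a,\quad|w|\le K,\quad|\dot w|\le b/2,\quad\|D\|_1+\|\dot D\|_1\le K .$$
Its *response* $x$ is defined by
$$L_q\dot\iota+R_s\iota=D*x+w-\frac d{dt}(\psi y),\qquad x=\ell^{-1}\Sigma_E[i^0+\ell\iota e_2], \tag{7}$$
with $\iota=0$ for $t\le0$. Because $D$ contains a unit delay, (7) has a unique solution, built on successive unit intervals. We claim that
$$|x-y|\le(c_\star-6\delta)\Lambda,\qquad\text{and hence}\qquad|x|\le\Lambda^2. \tag{8}$$

Assume (8) up to an integer time $n\ge0$. Up to time $n+1$, equation (7) gives $|\iota|+|\dot\iota|+|\ddot\iota|\le CK\Lambda^2$. Set $\theta=\ell y$ and $i=i^0+\ell\iota e_2$. Taylor's formula gives
$$\lambda=L(0)i^0+\Phi e_1+\ell(L_q\iota+\psi y)e_2+r,$$
$$r=\ell\iota\,(L(\theta)-L(0))e_2+\theta^2B(t,\theta),$$
where $B$ is a fixed smooth function, periodic in $t$. Therefore $|\ddot r|\le C\ell^2K\Lambda^3=o(\ell)$.

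These signals solve (1)–(2) exactly, with $\Delta=De_2$ and $v^0=\ell we_2+\dot r$. For large $K$ we have $|\dot v^0|\le b\ell$ and $|i|\le i_M$. The run is thus admissible up to time $n+1$, and (8) extends to that time. Induction proves the claim.

**Step 2: hiding a motion.** Choose $\zeta\in C_c^\infty(0,5)$ with $0\le\zeta\le2$, $|\zeta'|\le1$ and $\zeta(r)\ge r-\delta$ on $[0,c_\star]$. Let $N=\lceil32/\delta^2\rceil$ and $\eta_k=\Lambda^{-2k-2}$. Starting from $\mathcal S_0=(0,0,0)$, we construct scenarios $\mathcal S_1,\dots,\mathcal S_N$.

Let $x$ be the response of $\mathcal S_k$, and put $U=U_{x,\eta_k}$. Apply Lemma 2 with $p=2k+2$ and form
$$\mathcal S^\pm=\mathcal S_k\pm(\tilde y,\tilde w,\tilde D).$$
For large $K$ these are scenarios. Indeed, $N$ is fixed, $\ddot{\tilde y}=O(1/\Lambda)$, and the motions added in different rounds have disjoint supports.

By (5) and uniqueness in (7), their responses satisfy
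$$x^+=x^-=x\qquad\text{for }t\le t_1:=t_0+T. \tag{9}$$
On the other hand, (8) gives
$$x^+-x^-\ge2\tilde y-2(c_\star-6\delta)\Lambda\ge2\delta\Lambda\qquad\text{for }\frac{t-t_0}\Lambda\in[c_\star-4\delta,\ c_\star]. \tag{10}$$

**Step 3: the profile must change.** Write $\eta'=\eta_{k+1}$ and $U^\pm=U_{x^\pm,\eta'}$. By (8) and (9), the function
$$G(s)=\frac{\eta'}{2\Lambda^2}\,e^{st_1}\big(X^+(s)-X^-(s)\big)$$
is bounded by $1$ on $\operatorname{Re}s\ge\eta'$. Since $\eta't_1\le2$, on the boundary line we also have $|G|\le\max|X^\pm|$. Hence, on that line,
$$|G|\le K^{-W},\qquad W=\big(1-\max(U^+,U^-)\big)^+ .$$

Take a nonnegative $\zeta_1\in C_c^\infty(0,\delta)$ with integral one. By (10),
$$G[\zeta_1(\cdot/\Lambda)](t)\ge\delta\eta'\qquad\text{for }\frac{t+T}\Lambda\in[c_\star-3\delta,\ c_\star].$$
Lemma 1 says that the $L^2$ norm of this signal on $t\le(\langle W\rangle-\delta/2)\Lambda$ is smaller than every fixed power of $1/\Lambda$. That range therefore cannot contain the first $\delta\Lambda/2$ time units of the displayed interval. It follows that
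$$\langle W\rangle\le c_\star-T/\Lambda-2\delta\le c_\star-\langle U\rangle-\delta .$$
By (3), $\langle\max(U^+,U^-)\rangle\ge\langle U\rangle+\delta$. So one of $U^\pm$, call it $U'$, satisfies $\langle|U'-U|\rangle\ge\delta/2$. Let $\mathcal S_{k+1}$ be the corresponding scenario, and $X'$ the transform of its response. By the Cauchy–Schwarz inequality,
$$\langle(U'-U)^2\rangle\ge\frac{\delta^2}{4c_\star}. \tag{11}$$

**Step 4: the change increases the energy.** On $\operatorname{Re}s=\eta_k$, (9) gives
$$|X-X'|\le2\Lambda^2e^{-\eta_kt_0}/\eta_k\le1/K .$$
Hence $\log^+(K|X|)\le\log^+(K|X'|)+\log2$ there. Let $P$ be convolution with the Poisson kernel of height $\eta_k-\eta'$. The Poisson inequality for $KX'$ yields
$$U\le PU'+\Lambda^{-1}\log2 .$$

Put $\varpi=\sqrt{m/\pi}\in L^2$, $u=\varpi U$ and $u'=\varpi U'$. Writing $P(h)$ for the kernel, continuity of translation in $L^2$ gives
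$$\|\varpi PU'-Pu'\|_2\le2\int P(h)\,\|\varpi-\varpi(\cdot-h)\|_2\,dh=o(1).$$
Thus $u_0:=\min(u,Pu')$ satisfies $\|u-u_0\|_2=o(1)$.

Because $0\le u_0\le Pu'$,
$$\|Pu'-u_0\|_2^2\le\|Pu'\|_2^2-\|u_0\|_2^2 .$$
Because the Fourier multiplier of $P$ lies in $[0,1]$,
$$\|u'-Pu'\|_2^2\le\|u'\|_2^2-\|Pu'\|_2^2 .$$
Combining these, we obtain
$$\langle(U'-U)^2\rangle\le2\big(\langle U'^2\rangle-\langle U^2\rangle\big)+o(1).$$

By (11) and $c_\star<2$, each round raises $\langle U^2\rangle$ by at least $\delta^2/16$ when $K$ is large. After $N$ rounds it is at least $2$. But (4) bounds it by $c_\star+o(1)$, a contradiction. Since $\delta$ was arbitrary, the proposition follows. ∎

## 5 Proposed Estimation Method

### 5.1 New Design

Fix $0<\delta<1/4$. Let $\chi$ be smooth and even, with $0\le\chi\le1$. Take $\chi=1$ for $|\nu|\le1/\sqrt3-\delta$ and $\chi=0$ for $|\nu|\ge1/\sqrt3+\delta$. Define
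$$\Psi(s)=\frac1\pi\int\frac{\chi(\nu)}{s-j\nu}\,d\nu,\qquad\operatorname{Re}s>0 .$$
Its impulse response, $\pi^{-1}\int\chi(\nu)e^{j\nu t}d\nu$ for $t>0$, is real and rapidly decreasing. On the imaginary axis, $\operatorname{Re}\Psi(j\nu)=\chi(\nu)$ and $\Psi(0)=1$.

Set
$$f(s)=\frac{e^{\Psi(s)-1}}{1+\delta s},\qquad h(s)=e^{-\Psi(s)}\beta(s),\qquad\beta(s)=\frac s{\delta s^2+s+\delta}.$$
The low-pass and band-pass filters of the design are
$$F=f^n,\qquad H=h^n,\qquad n=\lceil\Lambda+\log\Lambda\rceil .$$
We have $f(0)=|h(j)|=1$. The group delays of $f$ at $0$ and of $h$ at $\pm1$ are
$$\tau_f=-f'(0)=\delta+\frac1\pi\int\frac{1-\chi}{\nu^2}\,d\nu,\qquad \tau_h=-\frac{h'(\pm j)}{h(\pm j)}=2\delta+\frac1\pi\int\frac\chi{(\nu-1)^2}\,d\nu .$$
The first formula follows from $1-\Psi(s)=\pi^{-1}\int(1-\chi)\,s/(s^2+\nu^2)\,d\nu$. By (3),
$$\tau_f+\tau_h\to c_\star\qquad\text{as }\delta\to0. \tag{12}$$

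The response of the motor at the injection frequency is described by
$$\mathbf Y(\theta)=(R_sI+jL(\theta))^{-1}e_1=Y_0e_1+Y_1\mathbf c(2\theta),$$
$$Y_{0}=\frac12\Big(\frac1{R_s+jL_d}+\frac1{R_s+jL_q}\Big),\qquad Y_{1}=\frac12\Big(\frac1{R_s+jL_d}-\frac1{R_s+jL_q}\Big)\ne0 .$$
With the mixing sinusoid $\mu(t)=2|Y_1|^{-2}\operatorname{Im}(H(j)Y_1e^{jt})$, the estimator is
$$q=\mathcal Z_{2\pi}\big[\mu\,H[i]\big]-\operatorname{Re}(Y_0/Y_1)\,e_1,\qquad\hat y=F[q],\qquad\hat\theta=\tfrac12\arg\hat y. \tag{13}$$
Under A1, $\hat y=e_1$ for $t\le0$. We follow the argument continuously from zero, and freeze $\hat\theta$ if $|\hat y|$ ever reaches $1/4$. Until then the loop is a Volterra system with a locally Lipschitz nonlinearity, so it has a unique solution.

**Proposition 3.** *For fixed $\delta$, all large $K$ and $0<\ell\le K^{-2}$, every admissible run of (13) satisfies*
$$\big|\hat\theta(t)-\theta\big(t-n(\tau_f+\tau_h)\big)\big|\le C\sqrt n\,\ell\qquad\text{for all }t .$$

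To leading order, then, the estimate is a delayed copy of the angle, whatever the feedback path. The proof needs bounds on the impulse responses $k_F$, $k_H$ and $k_0$ of $F$, $H$ and $H_0:=H/s$.

**Lemma 3.** *For large $n$,*
$$\int\Big(1+\frac{|t-n\tau_f|}{\sqrt n}\Big)|k_F|\,dt\le C,\qquad\int\Big(1+\frac{|t-n\tau_h|}{\sqrt n}\Big)|k_H|\,dt\le C,$$
$$\int(1+t/n)|k_0|\,dt\le C,\qquad\|k_0*k_F\|_1\le Ce^{-n}.$$

*Proof.* Let $(\varphi,\tau)$ be one of $(f,\tau_f)$, $(h,\tau_h)$ and $(\beta,2\delta)$. Let $r(\nu)$ be the distance from $\nu$ to $\{0\}$ in the first case, and to $\{-1,1\}$ in the others. Since $|\nu-1/\nu|\ge\big||\nu|-1\big|$, in all three cases
$$|\varphi(j\nu)|\le(1+\delta^2r^2)^{-1/2}.$$
The function $\phi(\nu)=e^{j\nu\tau}\varphi(j\nu)$ has a bounded second derivative, and $\phi'=0$ where $r=0$. Therefore $|\phi'|\le Cr$ and
$$|(\phi^n)''|\le C(n+n^2r^2)(1+\delta^2r^2)^{-(n-2)/2}.$$
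By Plancherel's theorem, the impulse response $k$ of $\varphi^n$ satisfies $\|k\|_2\le Cn^{-1/4}$ and $\|(t-n\tau)^2k\|_2\le Cn^{3/4}$. With $\xi=(t-n\tau)/\sqrt n$, the Cauchy–Schwarz inequality gives
$$\int(1+|\xi|)|k|\,dt\le Cn^{1/4}\,\|(1+\xi^2)k\|_2\le C .$$
This proves the first two bounds.

The third follows from $H_0=h^{n-1}\cdot(h/s)$, since the impulse response of $h/s$ is integrable with a finite first moment. The last follows from
$$H_0F=e^{-n}(1+\delta s)^{-n}\beta^{n-1}\,(\delta s^2+s+\delta)^{-1},$$
in which each rational factor has an impulse response of bounded $L^1$ norm. ∎

*Proof of Proposition 3.* Consider any interval $(-\infty,t_1]$ of the run on which
$$|\dot q|\le n\ell,\qquad|\hat y|\ge1/2. \tag{14}$$
These inequalities are strict for $t\le0$. We show that they remain strict, so that by continuity they hold throughout. Below, $\|\cdot\|$ is the supremum norm on this interval.

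Two estimates will be used. First, if $L(\theta)\dot\sigma+R_s\sigma=u$ and $\sigma=0$ for $t\le0$, then
$$\|\sigma\|+\|\dot\sigma\|\le C\|u\|. \tag{15}$$
This follows by differentiating $|\sigma|^2$, since $L^{-1}(\theta)$ is uniformly positive definite. Second, for a Lipschitz matrix function $A$, Lemma 3 gives
$$\|H_0[Au]-A\,H_0[u]\|\le Cn\|\dot A\|\,\|u\|. \tag{16}$$

*The returning signal.* We have $\dot{\hat\theta}=A\,F[\dot q]$ with $A=(\mathcal J\hat y)^\top/(2|\hat y|^2)$. By (14), $\|A\|\le1$ and $\|\dot A\|+\|\dot{\hat\theta}\|\le Cn\ell$. Lemma 3 and (16) then give
$$\|H_0[\dot{\hat\theta}]\|\le C(ne^{-n}\ell+n^3\ell^2). \tag{17}$$

*The current.* Write $i=i^h+\bar i$ with $i^h=\operatorname{Im}(e^{jt}\mathbf Y(\theta(t)))$. The signal $\bar i$ is bounded and vanishes for $t\le0$. By (1)–(2),
$$L(\theta)\dot{\bar i}+R_s\bar i=v^0+\Delta*\hat\theta+\dot\theta\,B_1(t,\theta,\bar i),$$
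where $B_1$ is smooth, periodic in $t$ and $\theta$, and affine in $\bar i$. Differentiating and using A2, we find that $\rho=\dot{\bar i}$ satisfies
$$L(\theta)\dot\rho+R_s\rho=\Delta*\dot{\hat\theta}+u_1,\qquad|u_1|\le C\ell(1+|\rho|). \tag{18}$$
For large $K$, (15) yields $\|\rho\|+\|\dot\rho\|\le CKn\ell\le1$.

Now apply $H_0$ to (18), and put $\sigma=H_0[\rho]=H[\bar i]$. The filter $H_0$ commutes with convolution by $\Delta$. By (16), moving it past $L(\theta)$ costs at most $CKn^2\ell^2$. Hence (15) and (17) give
$$\|H[\bar i]\|\le C\big(\ell+Kne^{-n}\ell+Kn^3\ell^2\big)\le C\ell. \tag{19}$$
The last step uses $Kne^{-n}\le2$ and $\ell\le K^{-2}$.

*Demodulation.* Lemma 3, the speed bound and (19) imply
$$H[i](t)=\operatorname{Im}\big(e^{jt}H(j)\,\mathbf Y(\theta(t-n\tau_h))\big)+O(\sqrt n\,\ell).$$
For any complex number $z$, the mean of $\mu(t)\operatorname{Im}(H(j)Y_1ze^{jt})$ over a period is $\operatorname{Re}z$. The angle changes by $O(\ell)$ in one period. Therefore
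$$q(t)=\mathbf c(2\theta(t-n\tau_h))+O(\sqrt n\,\ell),$$
$$\dot q(t)=\frac{\mu(t)}{2\pi}\big(H[i](t)-H[i](t-2\pi)\big)=O(\sqrt n\,\ell).$$
Using $F(0)=1$ and Lemma 3 once more,
$$\hat y(t)=\mathbf c\big(2\theta(t-n\tau_f-n\tau_h)\big)+O(\sqrt n\,\ell).$$
So (14) is strict for large $K$. Taking the continuous argument of $\hat y$ proves the claim. ∎

**Corollary 1.** *Fix the motor, the injection and $a,b,i_M$. In the original units, as $K\to\infty$,*
$$\boxed{\ \mathcal E(K,\ell)=\Big(\frac{3\sqrt3}{2\pi^2}+o(1)\Big)\,\ell\,\varepsilon\log K\ }$$
*uniformly in $0<\ell\varepsilon\le K^{-2}$.*

*Proof.* In normalized units, Proposition 3 bounds the error by $(n(\tau_f+\tau_h)+C\sqrt n)\ell$. Let $K\to\infty$ and then $\delta\to0$, using (12). Proposition 2 gives the matching lower bound. The normalized speed bound equals $\ell\varepsilon/(2\pi)$ in the original units. ∎

### 5.2 Parameter Tuning

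**D1** Besides the injection data, the design uses $R_s$, $L_d$, $L_q$ and $K$. It does not use $\Phi$ or the bounds in A2. Asymptotically, the optimal lag is about $0.61$ injection periods per decade of feedback gain.

**D2** If the transition of $\chi$ is placed at $\nu_c\in(0,1)$, the limit in (12) becomes $2/(\pi\nu_c(1-\nu_c^2))$. Its minimum at $1/\sqrt3$ is flat: the choice $\nu_c=1/2$ costs less than 3% more.

**D3** Proposition 3 also holds when the feedback path acts on $\mathbf c(\hat\theta)-e_1$, as in a coordinate rotation. In the proof, $A$ is replaced by $\mathbf c'(\hat\theta)A$, which obeys the same bounds.

## 6 Frequency Interpretation of the Bound

This section explains the constant and is not used in the proofs.

The estimate returns to the mixer through the product $H\Delta F$. To neutralize every path of gain $K$, the two filters together must attenuate each frequency by about $K$. A low-pass/band-pass pair can divide this work between its two members in any way.

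Attenuation near $\pm\nu$ in $F$ delays the slow angle signal, with weight $1/\nu^2$. The same attenuation in $H$ delays the envelope of the carrier, with weight $\frac12\sum_\pm(\nu\pm1)^{-2}$. Giving each frequency to the cheaper filter produces the weight $m$, the crossover $\omega_h/\sqrt3$ and the total lag $c_\star\log K/\omega_h$.

Proposition 2 shows that the same accounting binds estimators with no filter structure. The frequencies present in the estimate determine how long a motion can be hidden. The frequencies absent from it determine how long the estimate needs to react.

## 7 Conclusion

For current-only estimators, the constant in the $O(\varepsilon)$ accuracy of sinusoidal injection cannot be independent of the controller. Under A1–A3 and at low speed, its best value per unit speed grows as $\frac{3\sqrt3}{2\pi^2}\log K$. Nonlinear or adaptive processing does not improve this leading term, and a filter–mixer–filter structure approaches it.

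The following limitations remain.

- The result is asymptotic in $K$ for fixed $\varepsilon$. The lower-order terms depend on the motor and may dominate at practical gains. No simulations or experiments are reported.
- The lower bound uses feedback paths with long delays. It is not claimed for smaller controller classes, or for estimators that also read the voltage.
- The guarantee is uniform in time. The best ultimate error of an estimator that learns $\Delta$ over an unlimited transient is not determined here.
- Only a sinusoidal carrier is treated. Waveforms with higher harmonics may obey a different law.
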